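\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\operatorname{box}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gap}{\textnormal{\textsc{Gap}}}

\title{Approximating Multiobjective Optimization Problems:\\ Exactness in Half of the Objectives in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bazgan, Herzel, Ruzika, Thielen, and Vanderpooten proved that $p$-objective optimization problems have $(1+\eps)$-approximation sets of fully polynomial cardinality that approximate each feasible solution exactly in $\lceil p/2\rceil$ objectives. They left open how to compute such sets when $p\ge3$ and the feasible set is given implicitly.

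We make their theorem constructive, with a stronger guarantee. For every fixed~$p$, we give a deterministic fully polynomial-time algorithm for shortest paths and, more generally, for all problems that admit a pure dynamic program. For each feasible solution, its output contains two $(1+\eps)$-approximations that together are exact in \emph{all} objectives. For general problems, we characterize which gap problems with exact constraints suffice, as oracles, for a prescribed type of exactness. Finally, we show that our shortest path algorithm has to exceed the cardinality bound of the existence theorem by a polynomial factor unless $\mathsf P=\mathsf{NP}$.
\end{abstract}

\section{Introduction}

An optimization problem with several objectives usually has no single best solution, and the number of optimal trade-offs can be exponential in the size of the instance. One therefore looks for a small set of solutions that represents all trade-offs approximately. Papadimitriou and Yannakakis~\cite{PY} showed that a $(1+\eps)$-approximation set of cardinality $\cO((M/\eps)^{p-1})$ always exists, where $p$ is the constant number of objectives and $M$ bounds the encoding length of the objective values. They also reduced the computation of such a set to an auxiliary problem, the gap problem.

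The error can be avoided altogether in some objectives. Herzel et al.~\cite{HBRTV} obtained the same cardinality for \emph{one-exact} sets, which incur no error in the first objective, and characterized their computability. For shortest paths, such sets are computed by the algorithm of Tsaggouris and Zaroliagis~\cite{TZ}. B\"okler, Chimani, and Jasper~\cite{BCJ} recently extended the one-exact framework to APX-hard problems.

Bazgan et al.~\cite{BHRTV} went beyond one exact objective by letting the exact objectives depend on the solution that is approximated. Their main theorem provides such \emph{quasi-$k$-exact} sets of cardinality $\cO((M/\eps)^{p-1})$ for all $k\le\lceil p/2\rceil$, and this range of~$k$ is best possible. The proof rests on the theorem of Alon et al.~\cite{ABKKW} that majority tournaments have small dominating sets; see Ai and Yi~\cite{AY} for the matching lower bound on their size. Here, however, the tournaments have exponentially many vertices. The algorithms in~\cite{BHRTV} accordingly cover only $p=2$ and explicitly listed feasible sets, and computability beyond these cases is posed there as an open question. To our knowledge, no polynomial-time algorithm was known even for quasi-$2$-exact sets of shortest paths with three objectives. Note that deciding whether some path meets two given budgets exactly is $\mathsf{NP}$-hard.

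\smallskip

In this paper, we show that these sets can nevertheless be computed. We work with the stronger notion of a \emph{pair-exact} set, in which each feasible solution has two $(1+\eps)$-approximations such that every objective is exact in one of them. A pair-exact set is simultaneously quasi-$\lceil p/2\rceil$-exact and one-exact with respect to each objective. Our main result, Theorem~\ref{thm:main}, computes a pair-exact set in fully polynomial time for every problem that admits a pure dynamic program, including the shortest path problem. Its cardinality is $\cO(M^c(M/\eps)^{p-1})$, where $c$ depends only on~$p$. Theorem~\ref{thm:hard} shows that, for $p\ge3$, no $c<1$ is possible unless $\mathsf P=\mathsf{NP}$.

For general problems, Theorem~\ref{thm:oracle} determines exactly which gap problems with exact constraints suffice as oracles for which type of exactness. In particular, for $k\le\lceil p/2\rceil$, oracles with $k$ exact constraints yield a quasi-$k$-exact set of cardinality $\cO((M/\eps)^{p-1})$ in fully polynomial time, whereas oracles with $k-1$ exact constraints do not.

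\smallskip

Our starting point is the box cover theorem of B\'ar\'any and Lehel~\cite{BL}, whose connection with domination in tournaments was developed in~\cite{ABKKW,PG}. The mere existence of pair-exact sets follows easily from it. What is new are two algorithms for box covers of exponentially large sets: one for sets built from unions and Minkowski sums, and one for sets that can only be queried. We borrow the objective space grid from~\cite{PY}, the rounding of costs from the classical approximation schemes for paths~\cite{Warburton}, and the combination of linear programming duality with $\eps$-nets from~\cite{ABKKW}. For approximation in multiobjective optimization in general, see the survey~\cite{HRT}.

\section{Preliminaries}

An instance $(X,f)$ consists of a feasible set~$X$ and polynomial-time computable objectives $f=(f_1,\dots,f_p)$, all to be minimized. We write $[p]=\{1,\dots,p\}$. Inequalities, absolute values, roundings, minima, and maxima of vectors are taken componentwise. The number $p\ge2$ and the dimension~$d$ in geometric statements are constants on which all hidden constants and exponents may depend. Throughout, $0<\eps\le1$, and we make the usual assumption~\cite{BHRTV}.

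\begin{assum}\label{assum}
All objective values are positive rationals of encoding length at most~$M$, where $M$ is known and polynomial in the size of the instance. In particular, they lie in $[2^{-M},2^M]$, and distinct values differ by at least $2^{-2M}$.
\end{assum}

A solution~$y$ \emph{approximates} a solution~$x$ if $f(y)\le(1+\eps)f(x)$. It is \emph{exact for~$x$ on} $S\subseteq[p]$ if $f_i(y)\le f_i(x)$ for all $i\in S$.

\begin{definition}
Let $\cF$ be a family of subsets of~$[p]$. A set $P\subseteq X$ is an \emph{$\cF$-exact $(1+\eps)$-approximation set} if each $x\in X$ is approximated by some $y\in P$ that is exact for~$x$ on some member of~$\cF$. It is a \emph{pair-exact $(1+\eps)$-approximation set} if each $x\in X$ is approximated by each of two solutions $y,z\in P$, possibly equal, with $\min\{f(y),f(z)\}\le f(x)$.
\end{definition}

We usually speak of $\cF$-exact and pair-exact sets for short. One-exact sets correspond to $\cF=\{\{1\}\}$, and quasi-$k$-exact sets to the family of all $k$-element sets.

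Call $\cF$ \emph{unavoidable} if, for every $A\subseteq[p]$, one of $A$ and $[p]\setminus A$ contains a member of~$\cF$. In other words, $\cF$ is not $2$-colorable as a hypergraph. Taking $A=\{i:f_i(y)\le f_i(x)\}$ shows that \emph{a pair-exact set is $\cF$-exact for every unavoidable~$\cF$}. The families $\{\{i\}\}$ are unavoidable, and so is the family of all $k$-element sets for $k\le\lceil p/2\rceil$.

\begin{definition}
For $y,z\in\mathbb R^d$, let $\bx(y,z)=\{x:\min\{y,z\}\le x\le\max\{y,z\}\}$. A \emph{box cover} of $Y\subseteq\mathbb R^d$ is a subset $D\subseteq Y$ such that each point of~$Y$ lies in $\bx(y,z)$ for some $y,z\in D$.
\end{definition}

We use the following auxiliary problems.

\begin{definition}[Partially Exact Gap Problem]
For $S\subseteq[p]$, $\delta>0$, and $b\in\mathbb Q^p_{>0}$, the problem $\gap^S_\delta(b)$ asks for one of two answers: a solution~$y$ with $f(y)\le(1+\delta)b$ and $f_i(y)\le b_i$ for all $i\in S$, or the correct statement that no solution~$x$ satisfies $f(x)\le b$.
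\end{definition}

For $S=\emptyset$, this is the gap problem of~\cite{PY} with $b$ rescaled. For $|S|=1$ and $S=[p]$, it is the decision version of the problems called \textsc{DualRestrict} and \textsc{Constrained} in~\cite{HBRTV,BHRTV}, respectively.

\smallskip

To describe dynamic programs, we use the Minkowski circuits of Jukna and Seiwert~\cite{JS}. Such a circuit is an acyclic digraph whose nodes are called gates. Each gate~$g$ produces a set $Y_g\subseteq\mathbb N_0^d$. An \emph{input gate} produces a single vector, its label. A \emph{union gate} produces the union of the sets of its predecessors. A \emph{sum gate} has two predecessors $h,h'$ and produces $Y_h+Y_{h'}=\{y+y':y\in Y_h,\ y'\in Y_{h'}\}$. There is an output gate~$o$, which can be reached from every gate.

A \emph{derivation} at~$g$ is a tree obtained by unfolding the circuit from~$g$, following one predecessor at each union gate and both at each sum gate. Its \emph{value} is the sum of the labels of its leaves, so $Y_g$ is the set of values of derivations at~$g$. Let $m_g$ be the largest number of nodes in a derivation at~$g$. These numbers can be computed bottom-up, and $m_g\le m_o$.

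\begin{definition}\label{def:dp}
A $p$-objective problem \emph{admits a pure dynamic program} if, from each instance, a Minkowski circuit of dimension~$p$ with the following properties can be computed in polynomial time:
\begin{enumerate}
\item[1)] $m_o$ is polynomial in the size of the instance.
\item[2)] For each $x\in X$, there is some $y\in Y_o$ with $y\le f(x)$.
\item[3)] From a derivation at~$o$ with value~$y$, a solution $x\in X$ with $f(x)\le y$ can be computed in polynomial time.
\end{enumerate}
\end{definition}

The main example is the shortest $s$-$t$-path problem with nonnegative integer cost vectors~$c_{uv}$. The Bellman--Ford recursion
\[
Y_{s,0}=\{0\},\qquad Y_{v,j}=Y_{v,j-1}\cup\bigcup_{(u,v)}\bigl(Y_{u,j-1}+\{c_{uv}\}\bigr),
\]
with empty sets omitted, gives a circuit whose derivations at the output are the $s$-$t$-walks with fewer arcs than the graph has vertices. Deleting cycles gives property~3). Rational costs are first multiplied by a common denominator, and $M$ then refers to the scaled instance. The standard recursions for weighted sequence alignment and for vertex cover, dominating set, and Steiner tree on graphs of bounded treewidth also have this form.

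\section{Existence of Approximation Sets}

We first reduce the construction of approximation sets to a local task, following~\cite{PY}. Put $\delta=1/\lceil3/\eps\rceil$, so that $(1+\delta)^2\le1+\eps$. Let $J=\cO(M/\eps)$ be minimal with $(1+\delta)^J\ge2^{2M}$, and let
\[
V=\{2^{-M}(1+\delta)^j:0\le j\le J\}^p .
\]
All coordinates of points of~$V$ are at most $(1+\delta)2^M$.

A \emph{local set at} $v\in V$ is a set $P_v\subseteq X$ with $f(y)\le(1+\delta)v$ for all $y\in P_v$. We call it \emph{pair-exact} if, for each~$x$ with $f(x)\le v$, there are $y,z\in P_v$ with $\min\{f(y),f(z)\}\le f(x)$. We call it \emph{$\cF$-exact} if, for each such~$x$, some $y\in P_v$ is exact for~$x$ on a member of~$\cF$.

\begin{lemma}\label{lem:grid}
Given a pair-exact local set of cardinality at most~$t$ at each $v\in V$, a pair-exact $(1+\eps)$-approximation set of cardinality $\cO(t(M/\eps)^{p-1})$ can be computed in polynomial time. The same holds for $\cF$-exact sets.
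\end{lemma}

\begin{proof}
Partition $V$ into diagonals, that is, maximal sequences $u,(1+\delta)u,(1+\delta)^2u,\dots$. There are at most $p(J+1)^{p-1}$ of them. On each diagonal, keep the first nonempty local set and the local set that follows it, if these exist. Return the union of the sets kept.

Given $x\in X$, let $v$ be the least point of~$V$ with $f(x)\le v$. Then $v\le(1+\delta)f(x)$, so all members of~$P_v$ approximate~$x$, and we are done if $P_v$ was kept. Otherwise, as $P_v\ne\emptyset$, the first nonempty set~$P_u$ on the diagonal of~$v$ has $u\le v/(1+\delta)^2$. Each $y\in P_u$ then satisfies $f(y)\le v/(1+\delta)\le f(x)$.
\end{proof}

B\'ar\'any and Lehel~\cite{BL} proved that every finite subset of~$\mathbb R^d$ has a box cover whose cardinality is bounded in terms of~$d$ alone. This strengthens the existence theorem of~\cite{BHRTV} at once.

\begin{proposition}\label{prop:existence}
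Every instance has a pair-exact $(1+\eps)$-approximation set of cardinality $\cO((M/\eps)^{p-1})$.
\end{proposition}

\begin{proof}
For $v\in V$, the set $\{f(x):f(x)\le v\}$ is finite by Assumption~\ref{assum}. Preimages of the points in a box cover of constant cardinality form a pair-exact local set. Apply Lemma~\ref{lem:grid}.
\end{proof}

\section{Computation of Approximation Sets}

We now compute the local sets, first by dynamic programming and then from auxiliary problems.

\subsection{Computation by Dynamic Programming}

\begin{theorem}\label{thm:main}
For every~$p$, there is a constant~$c$ with the following property. If a $p$-objective problem admits a pure dynamic program, then a pair-exact $(1+\eps)$-approximation set of cardinality $\cO(M^c(M/\eps)^{p-1})$ can be computed deterministically in time polynomial in the size of the instance and in~$1/\eps$. This set is, in particular, quasi-$\lceil p/2\rceil$-exact.
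\end{theorem}

The core of the proof is the following geometric result.

\begin{theorem}\label{thm:circuit}
Let a Minkowski circuit be given all of whose gates produce subsets of $\{0,\dots,2^B\}^d$, where $B\ge2$. A box cover of~$Y_o$ of cardinality $B^{\cO(1)}$, with a derivation for each of its points, can be computed in time polynomial in $B$, $m_o$, and the size of the circuit.
\end{theorem}

We would like to keep a short list of vectors at each gate. Keeping a box cover is not enough, because a box cover of a box cover of~$Y$ need not be a box cover of~$Y$. We therefore maintain a stronger property. Roughly, each point must have opposite pairs of listed points around it at several well-separated scales.

Fix the constants $K=d+3$ and $L=d^3$, and let $\Theta=\{0,1,2,4,\dots,2^B\}$. For $\rho\in\mathbb R^d_{\ge0}$, write $[\pm\rho]=\{u:|u|\le\rho\}$.

\begin{definition}
A \emph{ladder}~$\Lambda$ consists of a sign vector $s\in\{-1,1\}^d$ and vectors $\tau^0,\dots,\tau^L\in\Theta^d$ with $K\tau^{l-1}\le\tau^l$ for all $l\in[L]$. Its \emph{base} is~$\tau^0$, and its \emph{rungs} are $\Lambda(0)=\{0\}$ and
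\[
\Lambda(l)=\{u\in\mathbb R^d:K\tau^{l-1}_i\le s_iu_i\le\tau^l_i\text{ for all }i\},\qquad l\in[L].
\]
A \emph{frame} is a tuple $\Phi=(\Lambda_1,\dots,\Lambda_n)$ of $n\ge d$ ladders. Its \emph{base} is the componentwise maximum of their bases. For $\ell\in\{0,\dots,L\}^n$, put $\Phi(\ell)=\Lambda_1(\ell_1)+\dots+\Lambda_n(\ell_n)$.
\end{definition}

\begin{definition}
Let $D\subseteq\mathbb R^d$, let $\eta\ge0$, and let $\Phi$ be a frame with base~$\rho$. A point $c\in D$ is an \emph{$(\eta,\Phi)$-center} of~$D$ if, for every~$\ell$ and every $\sigma\in\{-1,1\}$, there is a \emph{witness} $y\in D$ with
\[
\sigma(y-c)\in\Phi(\ell)+[\pm\eta\rho].
\]
The set~$D$ \emph{$\eta$-encloses} a point~$x$ if, for some frame~$\Phi$ with base~$\rho$, it has an $(\eta,\Phi)$-center~$c$ with $|x-c|\le\eta\rho$.
\end{definition}

This property is preserved when $D$ or $\eta$ is increased. We will use three further facts.
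\begin{itemize}
\item[(E1)] Every set $0$-encloses its own points. To see this, take ladders with all $\tau^l=0$.
\item[(E2)] If $D$ $\eta$-encloses~$x$, it does so with a frame of exactly $d$ ladders. Indeed, keep $d$ ladders that include, for each~$i$, one whose base attains~$\rho_i$. The base of the frame is unchanged, and we use the witnesses for which $\ell$ is zero on the discarded ladders.
\item[(E3)] If $D$ $\eta$-encloses~$x$ and $D'$ $\eta'$-encloses~$x'$, then $D+D'$ $(\eta+\eta')$-encloses $x+x'$. For this, concatenate the frames, add the centers, and add witnesses that have the same~$\sigma$.
\end{itemize}

The first lemma shows that enclosure implies covering by a box.

\begin{lemma}\label{lem:extract}
If $D$ $2$-encloses~$x$, then $x\in\bx(y,z)$ for some $y,z\in D$.
\end{lemma}

\begin{proof}
Take a center~$c$ and a frame~$\Phi$ of $d$ ladders, with base~$\rho$, as in (E2). Let $s_t$ and $\tau_t^l$ denote the data of the $t$-th ladder. Consider the open intervals
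\[
I_{t,i}(l)=\bigl(\tau_{t,i}^{l-1},\,\tau_{t,i}^{l}\bigr),\qquad l\in[L].
\]
Such an interval is empty only if both of its endpoints are zero. For fixed $t$ and~$i$, the $L$ intervals are pairwise disjoint.

For fixed $t\ne t'$ and~$i$, at most $2L$ pairs $(l,l')$ have $I_{t,i}(l)\cap I_{t',i}(l')\ne\emptyset$. To see this, charge each intersecting pair to a member with smallest right endpoint, and note that no interval is charged twice. A uniformly random $\ell\in[L]^d$ therefore selects two intersecting intervals in some coordinate with probability at most $d\binom d2\cdot2/L<1$. Fix an~$\ell$ for which this does not happen. Let $y^1$ and $y^{-1}$ be witnesses for~$\ell$ with $\sigma=1$ and $\sigma=-1$.

Consider a coordinate~$i$. Choose $t$ such that $I_{t,i}(\ell_t)$ has the largest right endpoint, and let $\theta$ be the left endpoint of this interval. By disjointness, $\tau_{t',i}^{\ell_{t'}}\le\theta$ for all $t'\ne t$. As $\tau^0_{t,i}\le\theta$ as well, we have $\rho_i\le\theta$. Hence, for both values of~$\sigma$,
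\[
s_{t,i}\,\sigma\,(y_i^\sigma-x_i)\ \ge\ K\theta-(d-1)\theta-2\rho_i-|x_i-c_i|\ \ge\ (K-d-3)\theta\ =\ 0 .
\]
So $x_i$ lies between $y_i^{-1}$ and $y_i^1$.
\end{proof}

Next, we show that a small subset of any explicit set supplies ladders for all of its points. Let $\gamma\le1$ be a power of two. We say that a tuple $(w^{-L},\dots,w^L)$ of points \emph{$\gamma$-supports}~$z$ if there is a ladder~$\Lambda$, with base~$\tau^0$, such that
\begin{equation}\label{eq:support}
|w^0-z|\le\gamma\tau^0\qquad\text{and}\qquad\sigma(w^{\sigma l}-z)\in\Lambda(l)\quad\text{for all }l\in[L],\ \sigma\in\{-1,1\}.
\end{equation}
A set $\gamma$-supports~$z$ if some tuple of its points does. Every set $\gamma$-supports its own points.

\begin{lemma}\label{lem:select}
Given $Z\subseteq\{0,\dots,2^B\}^d$, a subset $W\subseteq Z$ of cardinality $(B/\gamma)^{\cO(1)}$ that $\gamma$-supports every point of~$Z$ can be computed in time polynomial in $|Z|$, $B$, and~$1/\gamma$.
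\end{lemma}

\begin{proof}
Put $q=4K/\gamma$, $h=2q(B+2)^d$, and $N=h^{(L+1)2^d}$. We first show that, among any $N$ distinct points of~$Z$, one is $\gamma$-supported by the others.

By the Erd\H os--Szekeres theorem~\cite{ES}, a real sequence with $n^2$ terms has a weakly monotone subsequence with $n$ terms. Applying this $d$ times yields a sequence~$C_0$ of $h^{L+1}$ of the points that is weakly monotone in each coordinate. Let $s\in\{-1,1\}^d$ record the directions.

For $l=0,\dots,L$, we construct a subsequence $C_{l+1}$ of~$C_l$. For each interior term of~$C_l$, take the absolute difference of its two neighbors and round it up to a vector in~$\Theta^d$. Let $\pi^l$ be the most frequent result, and let $u_1,u_2,\dots$ be the terms that yield it. The two neighbors of $u_{a+1}$ lie weakly between $u_a$ and $u_{a+2}$, so $|u_{a+2}-u_a|\ge\pi^l/2$. Let $C_{l+1}=(u_1,u_{q+1},u_{2q+1},\dots)$. Then:
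\begin{itemize}
\item each term of $C_{l+1}$ differs from both of its neighbors in~$C_l$ by at most~$\pi^l$;
\item any two terms of $C_{l+1}$ differ by at least $(q/2)(\pi^l/2)=K\pi^l/\gamma$;
\item $|C_{l+1}|\ge(|C_l|-2)/(q(B+2)^d)\ge|C_l|/h$.
\end{itemize}
In particular, $C_{L+1}$ contains a point~$z$. For $l\in[L]$, let $w^{-l}$ and $w^l$ be its predecessor and successor in~$C_l$, and let $w^0$ be a neighbor of~$z$ in~$C_0$. Put $\tau^0=\pi^0/\gamma$ and $\tau^l=\pi^l$ for $l\in[L]$. The first two properties give
\[
|w^0-z|\le\gamma\tau^0\qquad\text{and}\qquad K\tau^{l-1}\le|w^{\pm l}-z|\le\tau^l\quad\text{for }l\in[L].
\]
This also shows $\tau^0\in\Theta^d$. Thus $s,\tau^0,\dots,\tau^L$ form a ladder satisfying~\eqref{eq:support}, which proves the first assertion.

Now let $U\subseteq Z$ be nonempty. We claim that a subset $S\subseteq U$ with fewer than $N$ points $\gamma$-supports at least $|U|/N$ points of~$U$. If $|U|<N$, take $S=U$. Otherwise, a random element of a random $N$-subset of~$U$ is supported by the other $N-1$ elements with probability at least~$1/N$. So some set~$S$ of $N-1$ points supports at least a $1/N$ fraction of $U\setminus S$, and it also supports its own points. This proves the claim. Consequently, a single tuple supports at least $|U|/N^{2L+2}$ points of~$U$.

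We now proceed greedily, as for set cover. Repeatedly choose the tuple from~$Z$ that supports the most points not yet supported, and add its entries to~$W$. Since $\log|Z|=\cO(B)$, this ends after $\cO(N^{2L+2}B)$ rounds. Each round takes polynomial time, because there are $|Z|^{2L+1}$ tuples and $B^{\cO(1)}$ ladders.
\end{proof}

The next lemma is the key step. It shortens a list at the cost of a small \emph{additive} increase in~$\eta$, without knowing which points the list encloses.

\begin{lemma}\label{lem:prune}
Given $D\subseteq\{0,\dots,2^B\}^d$ and a rational $\eta\ge0$, one can compute a subset $D^*\subseteq D$ of cardinality $(B/\gamma)^{\cO(1)}$ that $(\eta+\gamma)$-encloses every point $\eta$-enclosed by~$D$. The running time is polynomial in $|D|$, $B$, $1/\gamma$, and the encoding length of~$\eta$.
\end{lemma}

\begin{proof}
There are $B^{\cO(1)}$ frames with $d$ ladders. For each such frame~$\Phi$, compute the set $Z_\Phi$ of $(\eta,\Phi)$-centers of~$D$, and let $W_\Phi\subseteq Z_\Phi$ be given by Lemma~\ref{lem:select}. Put each $w\in W_\Phi$ into~$D^*$, together with one witness $y(w,\sigma,\ell)\in D$ for each of the constantly many pairs $(\sigma,\ell)$. The bounds on the cardinality and the running time follow.

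Let $x$ be $\eta$-enclosed by~$D$. By (E2), there are a frame~$\Phi$ of $d$ ladders, with base~$\rho$, and a center $c\in Z_\Phi$ with $|x-c|\le\eta\rho$. Some tuple $(w^{-L},\dots,w^L)$ from $W_\Phi$ $\gamma$-supports~$c$ by means of a ladder~$\Lambda$ with base~$\tau^0$. Append $\Lambda$ to~$\Phi$. The resulting frame~$\Phi'$ has base $\rho'=\max\{\rho,\tau^0\}$, and
\[
|x-w^0|\le\eta\rho+\gamma\tau^0\le(\eta+\gamma)\rho' .
\]
It remains to show that $w^0$ is an $(\eta+\gamma,\Phi')$-center of~$D^*$. For $\sigma$ and the index vector $(\ell,0)$, the point $y(w^0,\sigma,\ell)$ is a witness. For $\sigma$ and $(\ell,l)$ with $l\in[L]$, take $y=y(w^{\sigma l},\sigma,\ell)$. Then
\begin{align*}
\sigma(y-w^0)&=\sigma(y-w^{\sigma l})+\sigma(w^{\sigma l}-c)+\sigma(c-w^0)\\
&\in\Phi(\ell)+[\pm\eta\rho]+\Lambda(l)+[\pm\gamma\tau^0]\ \subseteq\ \Phi'(\ell,l)+[\pm(\eta+\gamma)\rho'].\qedhere
\end{align*}
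\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
Let $\gamma$ be the largest power of two with $\gamma m_o\le1$. In topological order, we compute for each gate~$g$ a set $D_g\subseteq Y_g$ of cardinality $(Bm_o)^{\cO(1)}$ that $(\gamma m_g)$-encloses every point of~$Y_g$. We store a derivation with each point of~$D_g$.

At an input gate, take $D_g=Y_g$ and use (E1). At a union gate, let $D$ be the union of the sets~$D_h$ of the predecessors~$h$; here $m_g=1+\max_hm_h$. At a sum gate with predecessors $h,h'$, let $D=D_h+D_{h'}$; here $m_g=1+m_h+m_{h'}$. In both cases, using (E3) in the second, $D$ is a subset of~$Y_g$ that $\gamma(m_g-1)$-encloses every point of~$Y_g$. Let $D_g$ be the set~$D^*$ from Lemma~\ref{lem:prune}. The bound on~$|D^*|$ does not depend on~$|D|$, so all steps take polynomial time.

The set $D_o$ $1$-encloses every point of~$Y_o$. Apply Lemma~\ref{lem:prune} to it once more, now with $\eta=\gamma=1$. The result has cardinality $B^{\cO(1)}$ and $2$-encloses every point of~$Y_o$. By Lemma~\ref{lem:extract}, it is a box cover.
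\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:grid}, it suffices to compute a pair-exact local set of cardinality $M^{\cO(1)}$ at each $v\in V$. Take the circuit from Definition~\ref{def:dp} and put $n=m_o$. Round each label~$a$ to the vector with entries $\lfloor na_i/(\delta v_i)\rfloor$, and let the \emph{type} of a derivation be the sum of the rounded labels of its leaves. Let $R=\{0,\dots,n/\delta\}^p$. A derivation with value at most~$v$ has its type in~$R$. Conversely, a derivation has at most $n$ leaves, so if its type is $r\in R$, its value~$y$ satisfies
\[
y_i\le\frac{\delta v_i}{n}(r_i+n)\le(1+\delta)v_i\le2^{M+1}\qquad\text{for all }i.
\]

Build a new circuit with gates $(g,r)$, $r\in R$, where $(g,r)$ produces the original values of the derivations of type~$r$ at~$g$. An input gate keeps its label and occurs only with its own type. For a union gate~$g$, the gate $(g,r)$ is the union of the gates $(h,r)$ over the predecessors~$h$. For a sum gate, it is the union of the sums $(h,r')+(h',r'')$ over all $r'+r''=r$. The new output is the union of all gates $(o,r)$. Gates that produce the empty set or do not lead to the output are omitted. If nothing remains, put $P_v=\emptyset$.

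The new circuit has size polynomial in the size of the instance and in~$1/\eps$, and its derivations have at most $2n+1$ nodes. Its output~$Y'$ satisfies
\[
\{y\in Y_o:y\le v\}\ \subseteq\ Y'\ \subseteq\ \{y\in Y_o:y\le(1+\delta)v\}.
\]
Compute a box cover of~$Y'$ by Theorem~\ref{thm:circuit} with $B=M+1$. Convert its derivations into solutions by property~3) of Definition~\ref{def:dp}. These solutions form a local set~$P_v$.

If $f(x)\le v$, property~2) gives some $y\in Y'$ with $y\le f(x)$. The box cover contains points $y',y''$ with $\min\{y',y''\}\le y$, and the corresponding solutions $x',x''\in P_v$ satisfy $\min\{f(x'),f(x'')\}\le f(x)$. So $P_v$ is pair-exact.
\end{proof}

\subsection{Computation via Auxiliary Problems}

We now drop all structural assumptions. Suppose that we have oracles for $\gap^T$ for all $T$ in some family~$\cS$. A call to $\gap^T$ also solves $\gap^S$ for each $S\subseteq T$, so the members of~$\cF$ that the oracles can enforce form the family
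\[
\cF_\cS=\{S\in\cF:S\subseteq T\text{ for some }T\in\cS\}.
\]

\begin{theorem}\label{thm:oracle}
Let $\cF$ and $\cS$ be families of subsets of~$[p]$.
\begin{enumerate}
\item[1)] If $\cF_\cS$ is unavoidable, an $\cF$-exact $(1+\eps)$-approximation set of cardinality $\cO((M/\eps)^{p-1})$ can be computed deterministically in fully polynomial time, given oracles for $\gap^T_\delta$, $T\in\cS$, with $\delta=1/\lceil3/\eps\rceil$. If $[p]\in\cS$, a pair-exact set of this cardinality can be computed.
\item[2)] Otherwise, for every~$n$, there are an instance with $M=\cO(n)$ and correct oracles with the following property. Any algorithm that obtains solutions only from calls to $\gap^T_\delta$ with $T\in\cS$ and $\delta\ge2^{-n}$ needs at least $2^n$ calls to produce an $\cF$-exact set, for any~$\eps$.
\end{enumerate}
\end{theorem}

Again, the main work is to compute box covers. A \emph{box query} to a set $U\subseteq\{0,\dots,2^B-1\}^d$ asks whether $U$ meets a given product of integer intervals. If it does, a point of the intersection can be found with $\cO(B)$ further queries by bisection.

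\begin{theorem}\label{thm:query}
Given access to $U\subseteq\{0,\dots,2^B-1\}^d$ by box queries, a box cover of~$U$ of constant cardinality can be computed deterministically in time polynomial in~$B$.
\end{theorem}

We need some terminology. A \emph{grid} partitions the range of each coordinate into intervals, and its \emph{cells} are the products of these intervals. To \emph{refine} a grid by a set~$D$ of points, split the intervals so that $\{y_i\}$ is an interval in coordinate~$i$ for all $y\in D$ and all~$i$. Each set $\bx(y,z)$ with $y,z\in D$ then contains every cell that it meets. For $I\subseteq[d]$, an \emph{$I$-cover} of a set is a subset whose projection onto the coordinates in~$I$ is a box cover of the projection of the set.

The \emph{$I$-closure} of a grid~$G_0$ is constructed in rounds $r=0,\dots,d$. In round~$r$, choose an $I$-cover of $U\cap Q$ for each cell~$Q$ of~$G_r$. Let $D_r$ be the union of these covers, and let $G_{r+1}$ be $G_r$ refined by~$D_r$. The closure is $D_0\cup\dots\cup D_d$. Since there are constantly many rounds, it can be computed in polynomial time if $G_0$ has polynomially many cells and the $I$-covers can be computed in polynomial time.

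For each $x\in U$ and each round~$r$, fix points $y=y_r(x)$ and $z=z_r(x)$ of~$D_r$ in the same cell of~$G_r$ as~$x$, and signs $s=s_r(x)\in\{-1,1\}^I$, such that $s_iy_i\le s_ix_i\le s_iz_i$ for all $i\in I$.

\begin{lemma}\label{lem:ramsey}
There is a constant $N=N(d)$ with the following property. Let $x^1,\dots,x^N\in U$, with repetitions allowed, and suppose that in each coordinate outside~$I$ they lie in $N$ different intervals of~$G_0$. Then $x^b\in\bx(y_r(x^a),z_r(x^c))$ for some $a<b<c$ and some $r\in\{0,\dots,d\}$.
\end{lemma}

\begin{proof}
For a pair $a<b$ and $0\le r\le d+1$, let $J_r$ be the set of coordinates in which $x^a$ and $x^b$ lie in different intervals of~$G_r$. Color the pair by the sets~$J_r$, the signs of the entries of $x^b-x^a$, and all vectors $s_r(x^a)$ and $s_r(x^b)$. The number of colors is bounded in terms of~$d$. For large enough~$N$, Ramsey's theorem gives $a<b<c$ whose three pairs have the same color.

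Since $J_0\subseteq\dots\subseteq J_{d+1}\subseteq[d]$, we have $J_r=J_{r+1}$ for some $r\le d$. Put $y=y_r(x^a)$, $z=z_r(x^c)$, and $s=s_r(x^a)=s_r(x^b)=s_r(x^c)$.

If $i\in J_r$, the values $x^a_i,x^b_i,x^c_i$ lie in three different intervals of~$G_r$, in monotone order. The first interval contains $y_i$ and the last contains~$z_i$. So $x^b_i$ lies between $y_i$ and~$z_i$.

If $i\notin J_r$, then $i\in I$, and the three values lie in one interval of~$G_{r+1}$. As $\{y_i\}$ and $\{z_i\}$ are intervals of~$G_{r+1}$, each of $y_i$ and $z_i$ compares in the same way with all three values. Hence $s_iy_i\le s_ix^b_i\le s_iz_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
We use induction on~$d$. For $d=1$, find the minimum and the maximum of~$U$ by binary search. Let $d\ge2$. For any box~$Q$, we can answer box queries to the projection of $U\cap Q$ onto the first $d-1$ coordinates, and we can find preimages by bisection. By induction, $[d-1]$-covers of $U\cap Q$ can be computed in polynomial time.

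\emph{Step 1: A cover of polynomial cardinality.} We build a set $E\subseteq U$, initially empty, and call a point of~$U$ \emph{uncovered} if it lies in no set $\bx(y,z)$ with $y,z\in E$. At the start of phase $h=0,\dots,B$, we have at most $2N$ disjoint \emph{active} intervals of length $2^{B-h}$, and the last coordinate of each uncovered point lies in one of them. Initially, the whole range is active.

In phase~$h$, let $G_0$ split the last coordinate into the active intervals and the gaps they leave, and let it leave the other coordinates unsplit. Add the $[d-1]$-closure of~$G_0$ to~$E$. By Lemma~\ref{lem:ramsey}, fewer than $N$ active intervals still contain the last coordinate of an uncovered point. To identify them, refine $G_0$ by~$E$ and query each cell that lies in no set $\bx(y,z)$ with $y,z\in E$. If $h<B$, the halves of these intervals are the active intervals of the next phase.

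In phase~$B$, the active intervals are singletons, so the $[d-1]$-covers chosen in round~$0$ leave no point uncovered. Thus $E$ is a box cover, and it is computed in polynomial time.

\emph{Step 2: A cover of constant cardinality.} Step~1 applies equally to $U\cap Q$ for any box~$Q$. We can therefore compute the $[d]$-closure~$D$ of the grid with a single cell. Let $Z$ contain one point of~$U$ from each cell of~$G_{d+1}$ that meets~$U$. A subset of~$D$ is a box cover of~$U$ as soon as the boxes spanned by its pairs contain~$Z$.

Take any probability distribution on~$Z$, draw $x^1,\dots,x^N$ independently from it, and apply Lemma~\ref{lem:ramsey}. For some fixed $a,b,c,r$, its conclusion holds with probability at least $\kappa=1/((d+1)N^3)$. Fixing $x^a$ and $x^c$ suitably gives $y,z\in D$ such that $\bx(y,z)$ has probability at least~$\kappa$. By linear programming duality, there is a distribution on the boxes spanned by pairs from~$D$ under which each point of~$Z$ is covered with probability at least~$\kappa$.

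View boxes as points of~$\mathbb R^{2d}$. The boxes containing a given point are those in a translate of a fixed orthant, so these sets of boxes form a set system of VC-dimension at most~$2d$. The $\eps$-net theorem~\cite{HW} states that, for a finite set system and a distribution on its ground set, all members of probability at least~$\kappa$ can be met by a number of elements that depends only on $\kappa$ and the VC-dimension. Hence a constant number of boxes spanned by~$D$ contain~$Z$. We find them in polynomial time by enumeration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
1) By Lemma~\ref{lem:grid}, it suffices to compute an $\cF$-exact local set of constant cardinality at each $v\in V$. Put $\lambda=2^{2M}$, $F(x)=\lceil\lambda f(x)\rceil$, and $Q=\{u\in\mathbb Z^p:1\le u\le\lceil\lambda v\rceil\}$.

The answers of the oracles need not be monotone in~$b$, so we keep lists of \emph{accepted} and \emph{rejected} vectors and test a vector $u\in Q$ as follows. If $u\ge u'$ for an accepted~$u'$, the test is positive. Otherwise, if $u\le u'$ for a rejected~$u'$, it is negative. In the remaining case, solve $\gap^S_\delta(\min\{u/\lambda,v\})$ for all $S\in\cF_\cS$. If all calls return solutions, accept~$u$, store these solutions, and let the test be positive. If not, reject~$u$ and let the test be negative. By construction, $u\le u'$ never holds for an accepted~$u$ and a rejected~$u'$.

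Run the algorithm of Theorem~\ref{thm:query} with $d=p$ and $B=3M+2$. Answer each box query by testing the largest point of~$Q$ in the box, and answer no if the box misses~$Q$. At any time, define
\begin{align*}
U_0&=\{u\in Q:u\ge u'\text{ for some accepted }u'\},\\
U_1&=U_0\cup\{u\in Q:u\ge F(x)\text{ for some }x\in X\text{ with }f(x)\le v\}.
\end{align*}
Vectors that tested positive lie in~$U_0$. Vectors that tested negative lie outside~$U_1$, because $F(x)\le u'$ and $f(x)\le v$ imply $f(x)\le\min\{u'/\lambda,v\}$, which is impossible for a rejected~$u'$. Both sets are upward closed in~$Q$, so all answers given so far are correct for both $U_0$ and~$U_1$. The algorithm therefore stops in polynomial time. Its output~$W$ has constant cardinality, is contained in~$U_0$, and is a box cover of~$U_1$. For each $w\in W$, choose an accepted $u\le w$ and put the solutions stored with~$u$ into~$P_v$. This is a local set.

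Let $f(x)\le v$. Then $F(x)\in\bx(w,w')$ for some $w,w'\in W$. As $\cF_\cS$ is unavoidable, there is some $S\in\cF_\cS$ on which one of these two vectors, say~$w$, is at most~$F(x)$. The solution $y\in P_v$ that belongs to $w$ and~$S$ satisfies
\[
f_i(y)\le w_i/\lambda\le F_i(x)/\lambda<f_i(x)+2^{-2M}\qquad\text{for }i\in S.
\]
By Assumption~\ref{assum}, $y$ is exact for~$x$ on~$S$.

If $[p]\in\cS$, use only $\gap^{[p]}$ in the tests. The solution belonging to~$w$ then has $f(y)\le w/\lambda$, and likewise for~$w'$. The same estimate shows that $P_v$ is pair-exact.

\smallskip
2) Choose $A\subseteq[p]$ such that neither $A$ nor its complement contains a member of~$\cF_\cS$, and put $H=2^{2n+2}$. For each $j\in[2^n]$, the instance has a solution~$x^j$ and solutions $y^{T,j}$, $T\in\cS$, with
\[
f_i(x^j)=\begin{cases}H+j,&i\in A,\\H-j,&i\notin A,\end{cases}\qquad
f_i(y^{T,j})=\begin{cases}f_i(x^j),&i\in T,\\H+2^n+1,&i\notin T.\end{cases}
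\]
Then $f(x^j)\le f(y^{T,j})\le(1+2^{-n})f(x^j)$. On a call $\gap^T_\delta(b)$ with $\delta\ge2^{-n}$, the oracle returns $y^{T,j}$ if $f(x^j)\le b$ for some~$j$, and it otherwise states that no solution is bounded by~$b$. These answers are correct.

For $j'\ne j$, the set of objectives in which $y^{T,j'}$ is exact for~$x^j$ is $T\cap A$ or $T\setminus A$. By the choice of~$A$, neither contains a member of~$\cF$. So the algorithm must obtain a solution $y^{T,j}$ for each of the $2^n$ values of~$j$.
\end{proof}

Applying the theorem to the family of all $k$-element sets gives the following consequence. Its negative part extends the result of~\cite{BHRTV} that the ordinary gap problem does not suffice for $k=1$.

\begin{corollary}
Let $1\le k\le\lceil p/2\rceil$. Given oracles for $\gap^S$ for all~$S$ with $|S|=k$, a quasi-$k$-exact $(1+\eps)$-approximation set of cardinality $\cO((M/\eps)^{p-1})$ can be computed in fully polynomial time. Oracles for all~$S$ with $|S|<k$ do not suffice, in the sense of Theorem~\ref{thm:oracle}.
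\end{corollary}

If $\cF$ is not unavoidable and $\cS=\{[p]\}$, the solutions~$x^j$ above form an instance in which every $\cF$-exact set has $2^n$ elements. So a pair-exact set is $\cF$-exact for \emph{every} family~$\cF$ for which sets of polynomial cardinality always exist.

\section{Cardinality of Computable Approximation Sets}

For fixed~$\eps$, Proposition~\ref{prop:existence} provides sets of cardinality $\cO(M^{p-1})$, and the bound in Theorem~\ref{thm:main} is larger by a factor~$M^c$. We now show that a polynomial factor is necessary.

\begin{theorem}\label{thm:hard}
Fix $p\ge3$, $\eps>0$, and $0<\beta<1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm computes a pair-exact $(1+\eps)$-approximation set of cardinality $\cO(M^{p-\beta})$ for every instance of the $p$-objective shortest path problem. The same holds for quasi-$k$-exact sets with $k>\lceil p/3\rceil$, which includes $k=\lceil p/2\rceil$ for $p=3$ and all $p\ge5$.
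\end{theorem}

\begin{proof}
We reduce from the $\mathsf{NP}$-complete problem \textsc{Partition}~\cite{GJ}: given positive integers $a_1,\dots,a_n$ with sum~$A$, decide whether some signed sum $s=\pm a_1\pm\dots\pm a_n$ is zero. Fix an integer $q>3(1+\eps)$ and put
\[
\Delta=2A+2,\quad\ell=\lceil\log_2\Delta\rceil,\quad m=\ell^{\lceil2/\beta\rceil},\quad H=2\Delta^{m+1},\quad R=\lceil\log_2H\rceil .
\]
Split $[p]$ into three nonempty groups $I_1,I_2,I_3$, each of size at most $\lceil p/3\rceil$.

The graph consists of parallel \emph{blocks} between the source and the sink. There is one block $(h,j)$ for each $h\in\mathbb N_0^p$ with $\sum_ih_i=R$ and each $j\in[m]$. It starts with an arc whose $i$-th cost is $Hq^{h_i}-\Delta^j(2A+1)$ for $i\in I_1\cup I_2$ and $Hq^{h_i}+j$ for $i\in I_3$. This arc is followed by $n$ pairs of parallel arcs in series. In the $t$-th pair, one arc costs $4\Delta^ja_t$ in the objectives in~$I_1$, the other costs $4\Delta^ja_t$ in those in~$I_2$, and all remaining costs are zero. All costs are nonnegative. The paths through the block correspond to the choices of signs, and a path with signed sum~$s$ has
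\[
f_i=Hq^{h_i}+\begin{cases}\Delta^j(2s-1),&i\in I_1,\\ \Delta^j(-2s-1),&i\in I_2,\\ j,&i\in I_3.\end{cases}
\]
The instance has polynomial size, $M=\cO(R)$, and $R=\cO(m\ell)$. The second summand has absolute value less than $\Delta^{j+1}\le H/2$. By the choice of~$q$, a path in block $(h',j')$ can thus approximate a path in block $(h,j)$ only if $h'\le h$, which forces $h'=h$.

Suppose that a zero signed sum exists, and let $P$ be a set of the required type that contains no path with $s=0$. Let $x$ be a path with $s=0$ in block $(h,j)$, and let $y\in P$ be a path in block $(h,j')$ with $j'\ne j$.
\begin{itemize}
\item If $j'<j$, the second summand of~$y$ on $I_1\cup I_2$ exceeds $-\Delta^{j'+1}\ge-\Delta^j$. So $y$ is worse than~$x$ on all of $I_1\cup I_2$.
\item If $j'>j$, then $y$ is worse than~$x$ on~$I_3$. Its signed sum~$s$ is nonzero, so one of $2s-1$ and $-2s-1$ is positive. Hence $y$ is also worse on all of~$I_1$ or on all of~$I_2$.
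\end{itemize}
In both cases, $y$ is exact for~$x$ within at most one group. It is therefore exact in fewer than $k$ objectives, and two such paths cannot be exact on all three groups together. Thus $P$ contains a path from every block, and
\[
|P|\ \ge\ m\binom{R+p-1}{p-1}\ =\ \Omega(mR^{p-1}).
\]

On the other hand, $M^{p-\beta}=\cO(R^{p-1}(m\ell)^{1-\beta})$, and $m/(m\ell)^{1-\beta}\ge m^\beta/\ell\ge\ell$. By multiplying all~$a_t$ by a constant beforehand, we may assume that $\ell$ exceeds any given constant. A set of the required type with cardinality $\cO(M^{p-\beta})$ then contains a path with $s=0$ whenever one exists. Inspecting it decides \textsc{Partition}.
\end{proof}

\section{Conclusion}

For shortest paths and other pure dynamic programs, the full degree of exactness in the existence theorem of~\cite{BHRTV} can be attained in fully polynomial time, even in the stronger pair-exact form. For $p\ge3$, this requires a polynomial increase in cardinality unless $\mathsf P=\mathsf{NP}$. For general problems, we have determined which partially exact gap oracles suffice, and with them no increase is needed.

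Several questions remain. The exponents in our running times and the constant~$c$ are very large, and we do not know the best value of~$c$. Theorem~\ref{thm:main} does not cover spanning trees in general graphs, for which Minkowski circuits that do not depend on the costs need exponential size~\cite{JS2}. Finally, Theorem~\ref{thm:oracle} is a characterization in the oracle model. It does not give an auxiliary problem that is equivalent to computing quasi-$k$-exact sets for each individual problem, as asked for in~\cite{BHRTV}. By Theorem~\ref{thm:main}, any such auxiliary problem must be solvable in polynomial time for shortest paths. Unless $\mathsf P=\mathsf{NP}$, this rules out $\gap^S$ with $|S|\ge2$.

\end{document}
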